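\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{openproblem}[proposition]{Open Problem}
\newcommand{\rkp}{\operatorname{rank}_+}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}

\title{Properly Learning Hidden Markov Models Is Hard,\\ Even with Conditional Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional samples suffice to learn any Hidden Markov Model (HMM) in polynomial time, but the known algorithms do not return an HMM. We ask whether interaction can also recover hidden states that explain the observations. We show that it cannot, even if the learner may use polynomially more states than the target. We prove two main results:
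\begin{enumerate}
\item For every $\varepsilon>0$, it is NP-hard to distinguish $n\times n$ matrices of nonnegative rank at most $n^{\varepsilon}$ from those of nonnegative rank at least $n^{1-\varepsilon}$. So the trivial approximation factor for nonnegative matrix factorization has the optimal exponent.
\item For every constant $C$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time algorithm learns $S$-state HMMs by HMMs with $S^C$ states. This holds with binary observations, exact conditional probabilities, and total variation error $0.99$.
\end{enumerate}
The same technique shows that the deterministic communication complexity of a total Boolean function is NP-hard to approximate within any constant factor. All three proofs hide a graph coloring in a matrix that has low rank whether or not the coloring exists.
\end{abstract}

\tableofcontents

\section{Introduction}

A Hidden Markov Model explains a sequence by a small set of latent states. The states are a large part of the reason to fit one: they are decoded to segment and label data, inspected by the modeler, and used as the states of a planner. An algorithm that only imitates the distribution of the observations supplies none of this. This paper studies \emph{proper} learning, where the output must itself be an HMM.

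From independent samples, even imitation is as hard as learning parity with noise~\cite{MR05}, and efficient algorithms need nondegeneracy conditions~\cite{MR05,HKZ12}. Kakade, Krishnamurthy, Mahajan and Zhang~\cite{KKMZ23} proposed to remove this barrier by letting the learner condition on histories of its choice. They learned every HMM from exact conditional probabilities, and every HMM of high fidelity from conditional samples. Liu and Moitra~\cite{LM25} removed the fidelity assumption. Golowich, Liu and Shetty~\cite{GLS25} gave an analogous result for models of low logit rank, using logit queries.

None of these algorithms returns an HMM. They return products of signed matrices, or samplers that solve convex programs. Their common ancestor, Angluin's $L^*$ algorithm~\cite{Ang87}, does better: it returns a deterministic automaton with the minimum number of states. Queries also give minimum size representations of signed weighted automata~\cite{BBBKV00}. Is there a counterpart for HMMs?

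Asking for exactly the minimum is too much, since minimizing probabilistic automata is NP-hard~\cite{KW14}. So is computing the nonnegative rank of a matrix, which is essentially the case of two observations~\cite{Vav09,Shi17}; see~\cite{AGKM12} for algorithms when this rank is small. But these results leave open whether $2S$ or $S^{10}$ states suffice to fit an $S$-state model efficiently, and using extra states is a natural way to make fitting easier. We show that no polynomial increase is enough.

The closest result of this strength is due to Pitt and Warmuth~\cite{PW93}, who showed that the smallest deterministic automaton consistent with a sample cannot be approximated within any polynomial. Their hardness comes from missing data, and Angluin's queries remove it. In our instances nothing is missing. The learner may be handed the whole distribution.

\paragraph{Contributions.}
We prove that nonnegative rank is NP-hard to approximate within $n^{1-\varepsilon}$, and deduce that HMMs cannot be learned properly from conditional samples with any polynomial increase in the number of states. To our knowledge, no constant factor hardness was previously established for either problem. The proofs have two new ingredients. One is a way to fill in the unspecified entries of a matrix without knowing the factorization that they must fit. The other is a sunflower-type lemma for graphs with no large independent set. The same ingredients rule out constant factor approximations of communication complexity.

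\subsection{Preliminaries}

\paragraph{Notation.}
Logarithms have base $2$, and $[m]:=\{1,\dots,m\}$. For a tuple $h$ and a set $I$ of coordinates, $h_I$ is the restriction of $h$ to $I$. A \emph{box} is a Cartesian product of sets. For a graph $G$, we write $\chi(G)$ for its chromatic number and $\alpha(G)$ for the size of its largest independent set. The total variation distance is $\TV(P,Q):=\frac12\sum_x|P(x)-Q(x)|$.

\subsubsection{Hidden Markov Models and nonnegative rank}

\begin{definition}[Hidden Markov Model]
An HMM with $S$ states consists of a time-homogeneous Markov chain $s_1,s_2,\dots$ on $[S]$ and an emission distribution for each state. Given the states, the observations $x_1,\dots,x_T$ are independent, and $x_t$ follows the emission distribution of $s_t$.
\end{definition}

\begin{definition}[Nonnegative rank]
For a nonnegative matrix $K$, $\rkp(K)$ is the least $R$ such that $K=\sum_{s=1}^R a_sb_s^\top$ for nonnegative vectors $a_s,b_s$.
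\end{definition}

Suppose that $Q$ is generated by an HMM with $R$ states. Fix a history $x$ of positive probability, and let $h$ and $f$ range over the next two blocks of observations. Conditioning on the state at the start of $f$ gives
\begin{equation}\label{eq:cut}
Q(hf\mid x)=\sum_{s=1}^R Q(h,s\mid x)\,Q(f\mid s).
\end{equation}
So this matrix has nonnegative rank at most $R$. The algorithms of~\cite{KKMZ23,LM25} use only that its ordinary rank is at most $R$.

\subsubsection{Learning model}

We give the learner both oracles of~\cite{KKMZ23} for the target distribution $P$. The \emph{exact oracle} takes a history $h$ and a future $f$ and returns $P(f\mid h)$. The \emph{sampling oracle} takes $h$ and returns a fresh draw from $P(\cdot\mid h)$. Our targets have full support, so all conditionals are defined.

\begin{definition}[Proper learner]
A proper learner with state budget $R(S,T)$ is a randomized algorithm with the following guarantee. It receives $S$, $T$, and both oracles for a distribution $P$ on $\{0,1\}^T$ that is generated by an HMM with at most $S$ states. With probability at least $2/3$, it outputs an HMM with rational parameters and at most $R(S,T)$ states whose distribution $Q$ satisfies $\TV(P,Q)\le0.99$.
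\end{definition}

\subsection{Our results}

Our first result concerns a single cut between past and future. Since $\rkp(K)\le n$ for every $n\times n$ nonnegative matrix, its exponents cannot be improved.

\begin{theorem}[Nonnegative rank]\label{thm:rank}
For every $\varepsilon>0$ there is a constant $\kappa$ such that, given an $n\times n$ matrix $K$ with entries in $\{0,1,\dots,\kappa\}$, it is NP-hard to distinguish the following cases:
\begin{itemize}
\item $\rkp(K)\le n^{\varepsilon}$.
\item Every nonnegative $K'$ within $1/(3n)$ of $K$ in each entry has $\rkp(K')\ge n^{1-\varepsilon}$.
\end{itemize}
\end{theorem}

In the first case our factors can be generated one bit at a time with little memory. This gives the result on learning.

\begin{theorem}[Proper learning]\label{thm:hmm}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and let $C$ be any constant. No proper learner with state budget $S^C\,T^{1/4}$ runs in $\poly(S,T)$ time.
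\end{theorem}

By~\cite{LM25}, the same targets can be learned improperly to any inverse polynomial accuracy from the sampling oracle alone. Interaction therefore separates imitating an HMM from finding hidden states for it.

Our last result concerns the cost $D(M)$ of the best deterministic two-party protocol for a Boolean matrix $M$. Yao~\cite{Yao79} asked whether computing $D(M)$ is NP-hard. Kushilevitz and Weinreb~\cite{KW09} obtained hardness for a small constant factor under cryptographic assumptions, and NP-hardness of exact computation was proved recently~\cite{HIL25,GHM25}. We know of no earlier NP-hardness result for arbitrary constant factors.

\begin{theorem}[Communication complexity]\label{thm:cc}
For every constant $C$, given a matrix $M\in\{0,1\}^{n\times n}$ and a positive integer $t$, it is NP-hard to distinguish $D(M)\le t$ from $D(M)\ge Ct$.
\end{theorem}

Theorem~\ref{thm:hmm} allows any polynomial dependence on $S$, but only a fixed power of $T$. We do not settle the case where the hypothesis may grow as an arbitrary polynomial in the sequence length.

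\begin{openproblem}\label{open}
Is there a polynomial time proper learner with state budget $\poly(S,T)$?
\end{openproblem}

\paragraph{Paper organization.}
Section~\ref{sec:overview} explains the ideas and where they come from. Sections~\ref{sec:rank}, \ref{sec:hmm} and~\ref{sec:cc} prove the three theorems, and Section~\ref{sec:discussion} returns to Open Problem~\ref{open}. Two combinatorial proofs are in the appendices. Beyond textbook facts, we use two published results, stated as Propositions~\ref{prop:coloring} and~\ref{prop:goos}.

\section{Technical overview}\label{sec:overview}

\subsection{Background: Colorings and partial matrices}

There is a classical way to encode coloring as a factorization problem (compare~\cite{Orl77,Shi17}). Given a graph, consider a partial matrix with ones on the diagonal and zeros on the edges. The diagonal entries in the support of a nonnegative rank one term form an independent set, so every completion has nonnegative rank at least $\chi(G)$. Conversely, a proper coloring $c$ gives the completion $\one[c(u)=c(v)]$.

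A reduction has to complete the matrix without knowing $c$. This is possible when only the support of the factorization matters, and the biclique cover number is NP-hard to approximate within $n^{1-\varepsilon}$~\cite{CHHK14}.\footnote{The same factor is stated in~\cite{CHHK14} for biclique partitions. The nonnegative rank of a Boolean matrix lies between these two numbers, but hardness of the two ends does not by itself give hardness in the middle.} For nonnegative rank there is a further obstacle. Ordinary rank is an efficiently computable lower bound. The hard instances must therefore have \emph{small ordinary rank in both cases}, and the reduction has to contain a large separation between the two ranks.

\subsection{Hiding the coloring}

We index rows and columns by $m$-tuples $h,f$ of symbols. For now, think of a symbol as a vertex. Each coordinate of $(h,f)$ is an equal pair, an edge, or neither, in which case we call it \emph{undecided}. Let $d(h,f)$ be the Hamming distance, let $p$ be a nonnegative polynomial of degree much less than $m$, and let $B$ be a large constant. Our matrix is
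\[
K(h,f)=p(d(h,f))+B\cdot\#\{\text{undecided coordinates}\}.
\]
It is a sum of functions of few coordinates, so it has low rank for every graph.

Suppose that the graph has a coloring with few colors. If no coordinate is undecided, the colors alone determine $d(h,f)$. Computing $p$ from the colors thus gives a matrix of small nonnegative rank that is correct on these entries. Its error is a sum of terms that each contain the indicator of an undecided coordinate, and the second part of $K$ absorbs them. Absorbing negative terms into a large, simple positive term is an idea that appears in Hrube\v{s}'s work on monotone computation~\cite{Hru20}. Here it is used to erase the coloring from the instance.

\subsection{Forcing many states}

For the lower bound, we show that every large set of tuples contains a pair with $K(h,f)=0$. We let $p$ vanish at the positive multiples of a prime $\ell=\sqrt m$. For the complete graph, the polynomial method of Frankl and Wilson~\cite{FW81} then gives what we need. Huang and Sudakov~\cite{HS12} used related graphs, defined by patterns of equal coordinates, to separate chromatic number from biclique partition number.

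For a general graph, it is not enough that $h$ and $f$ differ in the right number of coordinates. They must be adjacent in \emph{all} of them. A labeling argument in the style of F\"uredi's delta-system method~\cite{Fur83} supplies many tuples that pairwise differ on one common set of coordinates. We must find two of them that are adjacent everywhere on this set.

\subsection{Finding edges in all coordinates at once}

If $\alpha(G)$ is small, each coordinate has many edges, but different coordinates can have their edges on different pairs of tuples. We repair this by making each symbol a string of $k$ vertices and asking for an edge in just one of its $k$ positions. When $k$ is large, we can select one position from each coordinate so that the selected values fill a dense subset of a box. An argument like that of Erd\H{o}s's box theorem~\cite{Erd64} then finds a product of edges. This is Lemma~\ref{lem:clash}, our main technical step.

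\section{Nonnegative rank (Theorem~\ref{thm:rank})}\label{sec:rank}

\subsection{Reduction}

We reduce from the following gap problem.

\begin{proposition}[Feige and Kilian~\cite{FK98}; Zuckerman~\cite{Zuc07}]\label{prop:coloring}
For every $\gamma>0$, given a graph $G$ on $N$ vertices, it is NP-hard to distinguish $\chi(G)\le N^\gamma$ from $\alpha(G)\le N^\gamma$.
\end{proposition}

Call these the \emph{yes} and \emph{no} cases. Giving some vertices one nonadjacent twin each preserves $\chi$ and at most doubles $\alpha$. After halving $\gamma$, we may thus assume that $N$ is a power of two. Throughout, $N$ is sufficiently large in terms of all constants.

Let $V$ be the vertex set. For a constant $k$, put $\Sigma:=V^k$ and $q:=|\Sigma|=N^k$. Two symbols $u,v\in\Sigma$ \emph{clash} if $u_iv_i$ is an edge for some $i\in[k]$. The pair is \emph{undecided} if $u\ne v$ and they do not clash. In the yes case, coloring each position gives a map $c$ on $\Sigma$ with at most $q^\gamma$ values, under which clashing symbols get different colors. In the no case we use the following lemma, proved in Appendix~\ref{app:clash}.

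\begin{lemma}[Simultaneous clashes]\label{lem:clash}
For every integer $m\ge1$ and $\tau\in(0,1]$, there are $k\ge1$ and $\gamma\in(0,1/m]$ such that the following holds whenever $N$ is large and $\alpha(G)\le N^\gamma$. Let $1\le m'\le m$, and let $\cB\subseteq\Sigma^{m'}$ consist of at least $q^\tau$ tuples, any two of which differ in every coordinate. Then some two tuples of $\cB$ clash in every coordinate.
\end{lemma}

Fix a prime $\ell\ge3$. Set $m:=\ell^2$ and $\tau:=2^{-m}$, and take $k,\gamma$ from Lemma~\ref{lem:clash}. Define the integer polynomials
\[
p(x):=\prod_{j=1}^{\ell}(x-j\ell)^2,\qquad r(x,y):=\frac{p(x)-p(y)}{x-y}.
\]
For each $y\in\{0,\dots,m\}$, there are integers $r_{y,I}$ such that
\begin{equation}\label{eq:expand}
r(z_1+\dots+z_m,\,y)=\sum_{I\subseteq[m],\ |I|\le2\ell-1}r_{y,I}\prod_{a\in I}z_a\qquad\text{for all }z\in\{0,1\}^m.
\end{equation}
Let $B:=\max_y\sum_I|r_{y,I}|$. For $h,f\in\Sigma^m$, define
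\begin{equation}\label{eq:K}
K(h,f):=p(d(h,f))+B\sum_{a=1}^m\one[(h_a,f_a)\text{ is undecided}].
\end{equation}
This is a symmetric matrix of order $n:=q^m$, computable from $G$ in polynomial time. Its entries are nonnegative integers, bounded by a constant $\kappa$ that depends only on $\ell$. Its diagonal entries equal $p(0)\ge1$.

\subsection{Analysis}

We begin with the yes case.

\begin{proposition}[A small factorization]\label{prop:yes}
In the yes case, $K$, viewed as a function on $\Sigma^{2m}$, is a nonnegative combination of the indicators of at most $q^{5\ell}$ boxes. In particular, $\rkp(K)\le n^{5/\ell}$.
\end{proposition}

\begin{proof}
For each coordinate $a$, define the following functions of $(h,f)$:
\[
z_a:=\one[h_a\ne f_a],\qquad y_a:=\one[c(h_a)\ne c(f_a)],\qquad u_a:=\one[(h_a,f_a)\text{ is undecided}].
\]
Let $e_a:=z_a-y_a\in\{0,1\}$. Distinct symbols of the same color do not clash, so $e_a\le u_a$. Write $d=\sum_az_a$ and $y=\sum_ay_a$. Since $p(d)=p(y)+r(d,y)\sum_ae_a$, we have
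\begin{equation}\label{eq:split}
K=p(y)+B\sum_a(u_a-e_a)+\sum_ae_a\bigl(B+r(d,y)\bigr).
\end{equation}
By \eqref{eq:expand},
\[
B+r(d,y)=\Bigl(B-\sum_I|r_{y,I}|\Bigr)+\sum_I\Bigl(|r_{y,I}|+r_{y,I}\prod_{b\in I}z_b\Bigr).
\]
Substitute this into \eqref{eq:split}. Every resulting term is nonnegative. Each is determined by the $2m$ colors of $(h,f)$ together with $(h_J,f_J)$, for some set $J\subseteq[m]$ with $|J|\le2\ell$.

Group the terms by $J$. The sum of one group is constant on each box obtained by fixing all the colors and fixing $(h_J,f_J)$. These boxes partition $\Sigma^{2m}$, and there are at most $q^{2\gamma m+4\ell}\le q^{4\ell+2}$ of them. In total we use at most $2^mq^{4\ell+2}\le q^{5\ell}$ boxes. The indicator of a box is a nonnegative matrix of rank one.
\end{proof}

In the no case, every large principal submatrix contains a zero.

\begin{proposition}[Zeros are unavoidable]\label{prop:zeros}
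In the no case, if $\cA\subseteq\Sigma^m$ satisfies $K(h,f)>0$ for all $h,f\in\cA$, then $|\cA|\le n^{2/\ell}$.
\end{proposition}

\begin{proof}
Fix a nonempty set $I\subseteq[m]$ whose size is divisible by $\ell$. Partition $\cA$ into classes according to the coordinates outside $I$. In each class, choose a maximal list of tuples any two of which differ in every coordinate of $I$.

Each list has fewer than $q^\tau$ members. Otherwise Lemma~\ref{lem:clash} gives two members $h,f$ that clash throughout $I$. They agree outside $I$, so no coordinate is undecided and $K(h,f)=p(|I|)=0$, a contradiction.

By maximality, each $h\in\cA$ agrees with some member of its class's list, say the $j$th, in some coordinate $a\in I$. Choose such a pair and set $\lambda_I(h):=(j,a)$. This label takes at most $mq^\tau$ values. If two tuples agree outside $I$ and have the same label, they also agree in a coordinate of $I$. Hence two tuples with the same label never differ on exactly the set $I$.

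Now partition $\cA$ according to the labels $\lambda_I$ for all these sets $I$. There are at most $(mq^\tau)^{2^m}=m^{2^m}q$ parts. No part contains distinct tuples whose distance is divisible by $\ell$. By Proposition~\ref{prop:fw}, each part has size at most $2^mq^{\ell-1}$. Thus $|\cA|\le m^{2^m}2^mq^\ell\le q^{2\ell}=n^{2/\ell}$.
\end{proof}

\begin{proposition}[Small factorizations make an error]\label{prop:no}
In the no case, let $K'$ be a nonnegative $n\times n$ matrix with $\rkp(K')<n^{1-2/\ell}$. Then at least one of the following holds:
\begin{enumerate}
\item $K'(h,h)<1/2$ for some $h$.
\item $K'(h,f)\ge1/(2n)$ for some $(h,f)$ with $K(h,f)=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $K'=\sum_{s\le R}a_sb_s^\top$ with nonnegative factors and $R<n^{1-2/\ell}$. Suppose that the first alternative fails. Then we can assign each $h$ an index $s$ with $a_s(h)b_s(h)\ge1/(2n)$. Some index $s$ receives more than $n^{2/\ell}$ tuples. By Proposition~\ref{prop:zeros}, two of them satisfy $K(h,f)=K(f,h)=0$. For this pair,
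\[
K'(h,f)\,K'(f,h)\ \ge\ a_s(h)b_s(f)\,a_s(f)b_s(h)\ \ge\ \frac1{(2n)^2},
\]
so one of the two entries is at least $1/(2n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Take $\ell\ge5/\varepsilon$. In the yes case, $\rkp(K)\le n^\varepsilon$ by Proposition~\ref{prop:yes}. In the no case, a matrix within $1/(3n)$ of $K$ in each entry satisfies neither alternative of Proposition~\ref{prop:no}. Its nonnegative rank is therefore at least $n^{1-2/\ell}\ge n^{1-\varepsilon}$.
\end{proof}

\section{Proper learning of HMMs (Theorem~\ref{thm:hmm})}\label{sec:hmm}

\subsection{Reduction}

We may assume $C\ge1$. Take a prime $\ell>10(6C+2)$ and build $K$ as in \eqref{eq:K}. Encode each symbol of $\Sigma$ by $\log q$ bits. A pair $(h,f)$ then becomes a binary string $hf$ of length $2\log n$, which we call a \emph{segment}. Define a distribution on segments by
\[
P_0(hf):=\frac{K(h,f)+1/(8n)}{Z},
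\]
where $Z\le(\kappa+1)n^2$ is the normalizing constant. The target $P$ is the distribution of $L:=\lceil n^{3.5}\rceil$ independent segments. Set
\[
S:=q^{6\ell}=n^{6/\ell},\qquad T:=2L\log n\le n^{3.6}.
\]
By the choice of $\ell$, the state budget satisfies
\begin{equation}\label{eq:budget}
S^CT^{1/4}\le n^{6C/\ell+0.9}<n^{1-2/\ell}.
\end{equation}

The table of $P_0$ has polynomial size and is computed from $G$ alone. We can therefore implement the exact oracle for $P$ in polynomial time. We can implement the sampling oracle too, up to an exponentially small error from using fair random bits.

\subsection{Analysis}

\begin{proposition}[The target is a small HMM]\label{prop:hmmyes}
In the yes case, $P$ is generated by an HMM with at most $S$ states.
\end{proposition}

\begin{proof}
The constant function is the indicator of a box. So by Proposition~\ref{prop:yes}, $P_0$ is a mixture of at most $q^{5\ell}+1$ uniform distributions on nonempty boxes $X_{j,1}\times\dots\times X_{j,2m}$.

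The states are the triples $(j,a,\sigma)$, where $\sigma$ is a nonempty binary prefix of an element of $X_{j,a}$. Such a state emits the last bit of $\sigma$. If $\sigma$ is not yet a whole symbol, the chain appends one bit, drawn from its conditional law under the uniform distribution on $X_{j,a}$. If $\sigma$ is a whole symbol and $a<2m$, the chain moves to the first bit of coordinate $a+1$ in the same way. After coordinate $2m$, it draws a fresh component $j$ from the mixing weights and moves to the first bit of coordinate $1$. This last rule also gives the initial distribution.

The resulting time-homogeneous HMM emits independent segments with law $P_0$. It has at most $(q^{5\ell}+1)\cdot2m\cdot2q\le S$ states.
\end{proof}

\begin{proposition}[The target is far from all small HMMs]\label{prop:hmmno}
In the no case, every distribution $Q$ generated by an HMM with fewer than $n^{1-2/\ell}$ states satisfies
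\[
\TV(P,Q)\ge1-\exp\Bigl(-\frac{\sqrt n}{16(\kappa+1)}\Bigr).
\]
\end{proposition}

\begin{proof}
We use the affinity
\[
\rho(P,Q):=\sum_x\sqrt{P(x)Q(x)}=1-\frac12\sum_x\bigl(\sqrt{P(x)}-\sqrt{Q(x)}\bigr)^2.
\]
It satisfies $1-\TV(P,Q)=\sum_x\min\{P(x),Q(x)\}\le\rho(P,Q)$.

Fix a history that consists of fewer than $L$ whole segments and has positive probability under $Q$. Let $Q_0$ be the conditional law of the next segment. By \eqref{eq:cut}, Proposition~\ref{prop:no} applies to the matrix $K'(h,f):=Z\,Q_0(hf)$.

In its first alternative, some entry has $ZQ_0<1/2$ and $ZP_0\ge1$. In its second, some entry has $ZQ_0\ge1/(2n)$ and $ZP_0=1/(8n)$. Either way, that entry satisfies $(\sqrt{ZQ_0}-\sqrt{ZP_0})^2\ge1/(8n)$. Hence
\[
\rho(P_0,Q_0)\le1-\frac1{16nZ}.
\]
This holds after every such history. Summing out the segments from last to first gives
\[
\rho(P,Q)\le\Bigl(1-\frac1{16nZ}\Bigr)^L\le\exp\Bigl(-\frac{\sqrt n}{16(\kappa+1)}\Bigr).\qedhere
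\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hmm}]
Suppose that such a learner exists. Given $G$, run it on $(S,T)$ with the oracles for $P$. Reject if it exceeds its time bound or does not output an HMM within its state budget. Otherwise let $Q$ be the distribution of its output. We can evaluate $Q(x)$ exactly by the forward algorithm, and
\[
1-\TV(P,Q)=\mathbb{E}_{x\sim P}\bigl[\min\{1,Q(x)/P(x)\}\bigr].
\]
By Hoeffding's inequality, a constant number of samples estimates this mean within $0.001$ with probability at least $0.99$. Accept if the estimate is at least $0.005$.

In the yes case, the learner's guarantee applies by Proposition~\ref{prop:hmmyes}. When the learner succeeds the mean is at least $0.01$, so we accept with probability at least $0.6$. In the no case, \eqref{eq:budget} and Proposition~\ref{prop:hmmno} show that the mean is below $0.001$ for every permitted output. We then accept with probability at most $0.1$. After amplification, Proposition~\ref{prop:coloring} gives $\mathrm{NP}\subseteq\mathrm{BPP}$.
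\end{proof}

\section{Communication complexity (Theorem~\ref{thm:cc})}\label{sec:cc}

To obtain a Boolean matrix, we replace the polynomial $p$ by a DNF formula. The players use the colors to guess which term is satisfied, and then check that term alone. Making a promise problem total through a short check is reminiscent of cheat sheets~\cite{ABK16}. The lower bound uses a density potential of the kind found in lifting theorems~\cite{GLMWZ16}.

\subsection{Reduction}

A DNF is \emph{unambiguous} if each input satisfies at most one term. Its \emph{width} is the largest number of variables in a term. G\"o\"os proved a polynomial separation between this width and the size of certificates for the value $0$. After negating variables so that the hard input is zero, his theorem has the following consequence.

\begin{proposition}[G\"o\"os~\cite{Goo15}]\label{prop:goos}
For every integer $A\ge1$, there is an unambiguous DNF $\varphi:\{0,1\}^\nu\to\{0,1\}$ of some width $w\ge1$ with $\varphi(0)=0$ and the following property. For every $F\subseteq[\nu]$ with $|F|<Aw$, some $z$ satisfies $z_F=0$ and $\varphi(z)=1$.
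\end{proposition}

We may assume that $C$ is a positive integer. Take $\varphi$ for $A=10C$, and set
\[
\Gamma:=10Cw,\qquad b:=15\nu^2,\qquad m:=\nu b,\qquad R:=b\Gamma/5.
\]
Take $k,\gamma$ from Lemma~\ref{lem:clash} for this $m$ and $\tau=1/3$, and define $\Sigma$ and $q$ as before. Divide $[m]$ into $\nu$ groups of size $b$.

For $h,f\in\Sigma^m$, let $g(h,f)\in\{0,1\}^\nu$ record the parity of the number of differing coordinates in each group. A group is \emph{clean} if none of its coordinates is undecided. Set $M(h,f):=1$ if $g(h,f)$ satisfies a term of $\varphi$ and all groups read by that term are clean. Otherwise set $M(h,f):=0$. The diagonal of $M$ is zero. The reduction outputs $M$ and $t:=2wb\log q$.

\subsection{Analysis}

\begin{proposition}[A short protocol]\label{prop:ccyes}
In the yes case, $D(M)\le t$.
\end{proposition}

\begin{proof}
Alice holds $h$ and Bob holds $f$. Alice sends the colors of her symbols, using at most $m\lceil\gamma\log q\rceil\le\log q+m$ bits. Bob computes the vector $g'$ that records the parity of the number of differing \emph{colors} in each group. It agrees with $g(h,f)$ on every clean group. So if $M(h,f)=1$, the responsible term is the unique term satisfied by $g'$.

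If $g'$ satisfies no term, Bob announces $0$. Otherwise he names the term, which takes a constant number of bits. Alice sends her symbols in the at most $w$ groups that it reads, and Bob checks the term and announces the answer. The cost is at most $(wb+1)\log q+O(1)\le t$.
\end{proof}

\begin{proposition}[Ones are unavoidable]\label{prop:ccno}
In the no case, every $\cA\subseteq\Sigma^m$ with $|\cA|\ge q^{m-R}$ contains $h,f$ with $M(h,f)=1$.
\end{proposition}

\begin{proof}
We fix coordinates one at a time, each time keeping only the tuples of $\cA$ with the chosen value. Let $J$ be the set of fixed coordinates, and call the others free. The density $\mu:=|\cA|/q^{m-|J|}$ starts at $q^{-R}$ or more and never exceeds $1$.

Let $g(J)\in\{0,1\}^\nu$ record the parity of the number of free coordinates in each group. A group is \emph{exhausted} if it has no free coordinate. We maintain a target $z\in\varphi^{-1}(1)$ that is zero on all exhausted groups, and we change it only when a new group becomes exhausted. Repeatedly apply the first of the following rules that is possible.
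\begin{enumerate}
\item If some free coordinate takes one value on at least a $q^{-1/2}$ fraction of $\cA$, fix it to that value. This multiplies $\mu$ by at least $q^{1/2}$.
\item If $g(J)\ne z$, choose a group in which they differ. It is not exhausted. Fix one of its free coordinates to the most common value. This does not decrease $\mu$.
\item Stop.
\end{enumerate}

We check that a target always exists. Rule 1 is applied at most $2R$ times. The Hamming distance between $g(J)$ and $z$ starts at $\nu$ or less. Rule 1 raises it by at most one, Rule 2 lowers it by one, and each of the at most $\nu$ changes of target raises it by at most $\nu$. So Rule 2 is applied at most $2R+\nu+\nu^2$ times. After every step, therefore,
\[
|J|\le4R+2\nu^2=12\nu^2\Gamma+2\nu^2<b\Gamma.
\]
Fewer than $\Gamma$ groups are exhausted, and Proposition~\ref{prop:goos} supplies the next target.

When we stop, $\varphi(g(J))=1$. In particular, some coordinate is free. Since Rule 1 does not apply, each tuple shares a value in some free coordinate with less than an $mq^{-1/2}$ fraction of $\cA$. We can thus greedily choose at least $q^{1/2}/m\ge q^{1/3}$ tuples that pairwise differ in all free coordinates. By Lemma~\ref{lem:clash}, two of them, $h$ and $f$, clash in all free coordinates. They agree on $J$. Hence every group is clean and $g(h,f)=g(J)$, which gives $M(h,f)=1$.
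\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cc}]
The yes case is Proposition~\ref{prop:ccyes}. In the no case, an optimal protocol partitions $M$ into at most $2^{D(M)}$ monochromatic rectangles. A rectangle $X\times Y$ that meets the diagonal has value $0$, so $|X\cap Y|<q^{m-R}$ by Proposition~\ref{prop:ccno}. Covering the diagonal takes more than $q^R$ rectangles. Thus $D(M)\ge R\log q=Ct$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Conditional samples reveal the linear structure of an HMM, and that is enough to imitate it. Our results show that finding hidden states is a separate computational problem, which remains hard when the distribution is fully known. The proof of Theorem~\ref{thm:hmm} gives somewhat more than its statement.
\begin{itemize}
\item \emph{Stronger access does not help.} The reduction knows the table of $P_0$. It can answer logit queries and condition on arbitrary subsets of the positions.
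\item \emph{Time-varying hypotheses do not help.} Proposition~\ref{prop:hmmno} uses only \eqref{eq:cut}, so the output may have different parameters at each step.
\item \emph{Reducing the number of states is hard.} The discussion in~\cite{KKMZ23} brings up approximating an HMM by a smaller one. For every graph, $P$ has an explicit HMM with at most $2n^2$ states, one for each nonempty prefix of a segment. Given this HMM, it is NP-hard to tell whether $n^{6/\ell}$ states reproduce it exactly, or whether every HMM with fewer than $n^{1-2/\ell}$ states is at distance $1-o(1)$ from it.
\end{itemize}

The limitation is the dependence on $T$. Our lower bound lives on the diagonal of $K$, which has probability about $1/n$, and we repeat the segment until errors on such rare entries become visible. A hypothesis with $\poly(T)$ states can then store the whole table. A negative answer to Open Problem~\ref{open} would need an obstruction on events whose inverse probability is far smaller than the number of states required. We do not know how to obtain one from coloring.

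\appendix

\section{Proof of Lemma~\ref{lem:clash}}\label{app:clash}

By repeating a coordinate, we may assume $m'=m$. Set
\[
\gamma:=\frac{\tau}{m\,2^{m+3}},\qquad k:=\Bigl\lceil\frac{4m^2}{\gamma\tau}\Bigr\rceil,\qquad \Lambda:=(2kN)^m\le N^{2m}.
\]
A tuple in $\Sigma^m$ has a vertex at each \emph{position} $(a,i)\in[m]\times[k]$. For a nonempty family $\cC$ of tuples, let $s_a(\cC)$ be the maximum, over $i\in[k]$, of the number of distinct vertices that $\cC$ has at position $(a,i)$.

\subsection{Passing to a stable family}

Call $\cB$ \emph{stable} if every $\cC\subseteq\cB$ with $|\cC|\ge|\cB|/\Lambda$ satisfies
\[
s_a(\cC)\ge N^{-\gamma}s_a(\cB)\qquad\text{for all }a\in[m].
\]
While $\cB$ is not stable, replace it by a subfamily that violates this condition. The product $\prod_as_a(\cB)$ lies in $[1,N^m]$, and each replacement divides it by more than $N^\gamma$. So there are at most $m/\gamma$ replacements. They leave a stable family, still denoted $\cB$, with
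\[
|\cB|\ge N^{\tau k}\Lambda^{-m/\gamma}\ge N^{\tau k-2m^2/\gamma}\ge N^{\tau k/2}.
\]
Write $s_a:=s_a(\cB)$. The tuples of $\cB$ have distinct symbols in coordinate $a$, so $|\cB|\le s_a^k$. Therefore
\begin{equation}\label{eq:wide}
s_a\ge N^{\tau/2}\qquad\text{for all }a\in[m].
\end{equation}

\subsection{Finding a dense projection}

We build a tree of depth $m$ whose nodes are subfamilies of $\cB$. The root is $\cB$, and each node at depth $a$ will have at least $|\cB|/(2kN)^a$ members.

Let $\cC$ be a node at depth $a-1$. Call $(i,v)\in[k]\times V$ \emph{heavy} if at least $|\cC|/(2kN)$ members of $\cC$ have the vertex $v$ at position $(a,i)$. Let $\cC'$ consist of the members whose $k$ pairs in coordinate $a$ are all heavy. There are $kN$ pairs, so $|\cC'|\ge|\cC|/2\ge|\cB|/\Lambda$. By stability, $\cC'$ has at least $N^{-\gamma}s_a$ distinct vertices at some position $(a,i)$. For each of these vertices $v$, give $\cC$ the child consisting of all members of $\cC$ that have $v$ at $(a,i)$. Since $(i,v)$ is heavy, this child is large enough.

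The tree has at least $N^{-\gamma m}\prod_as_a$ leaves, all nonempty. The path to a leaf selects indices $(i_1,\dots,i_m)$ and vertices $(v_1,\dots,v_m)$. Distinct leaves select distinct vertex tuples, because their paths use different vertices where they separate. Some index tuple $(i_1,\dots,i_m)$ is shared by at least a $k^{-m}$ fraction of the leaves.

Let $U_0$ be the projection of $\cB$ to the positions $(1,i_1),\dots,(m,i_m)$. For each $a$, choose a set $W_a\subseteq V$ of size exactly $s_a$ that contains every vertex of $\cB$ at position $(a,i_a)$. Then $U_0\subseteq W_1\times\dots\times W_m$, and its density in this box is at least
\[
\beta_0:=k^{-m}N^{-\gamma m}.
\]

\subsection{Finding a product of edges}

Put $\theta:=N^\gamma\ge\alpha(G)$ and $\beta_a:=\beta_{a-1}^2/(2\theta)$. For large $N$ we have $\beta_0/(2\theta)\ge N^{-3\gamma m}$. Thus, for $0\le a\le m$,
\begin{equation}\label{eq:density}
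\frac{\beta_a}{2\theta}=\Bigl(\frac{\beta_0}{2\theta}\Bigr)^{2^a}\ge N^{-3\gamma m2^m}=N^{-3\tau/8}.
\end{equation}

For $a=1,\dots,m$, we find an edge $u_av_a$ of $G$ inside $W_a$ such that
\[
U_a:=\{x:\ (u_a,x)\in U_{a-1}\text{ and }(v_a,x)\in U_{a-1}\}
\]
has density at least $\beta_a$ in $W_{a+1}\times\dots\times W_m$. For $a=m$ this product consists of the empty tuple.

Suppose that $U_{a-1}$ has density at least $\beta_{a-1}$. Draw $x$ uniformly from $W_{a+1}\times\dots\times W_m$, and let $\sigma$ be the size of the slice $\{v\in W_a:(v,x)\in U_{a-1}\}$. By \eqref{eq:wide} and \eqref{eq:density}, its mean satisfies $\bar\sigma\ge\beta_{a-1}s_a\ge2\theta$.

By Tur\'an's theorem, a graph on $\sigma$ vertices with independence number at most $\theta$ has at least $\sigma^2/\theta-\sigma$ ordered pairs of adjacent vertices. By convexity, the expected number of such pairs in the slice is at least
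\[
\frac{\bar\sigma^2}{\theta}-\bar\sigma\ \ge\ \frac{\bar\sigma^2}{2\theta}\ \ge\ \beta_as_a^2.
\]
There are only $s_a^2$ ordered pairs in $W_a$. So some adjacent pair $(u_a,v_a)$ lies in the slice with probability at least $\beta_a$, as required.

At the end $U_m$ is nonempty, which means that $\{u_1,v_1\}\times\dots\times\{u_m,v_m\}\subseteq U_0$. Choose members of $\cB$ that project to $(u_1,\dots,u_m)$ and to $(v_1,\dots,v_m)$. They have adjacent vertices at position $(a,i_a)$ for every $a$, so they clash in every coordinate.\qed

\section{Helper proposition}

We include the standard argument for the bound of Frankl--Wilson type~\cite{FW81} used in Proposition~\ref{prop:zeros}.

\begin{proposition}\label{prop:fw}
Let $\ell$ be prime and $|\Sigma|=q$. If no two distinct members of $\cA\subseteq\Sigma^m$ have Hamming distance divisible by $\ell$, then $|\cA|\le2^mq^{\ell-1}$.
\end{proposition}

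\begin{proof}
Over $\mathbb{F}_\ell$, the matrix with entries $1-d(h,f)^{\ell-1}$ for $h,f\in\cA$ is the identity, so it has rank $|\cA|$. Expanding the power writes it as a linear combination of the at most $2^m$ matrices $\prod_{a\in I}\one[h_a\ne f_a]$ with $|I|\le\ell-1$. A row of such a matrix is determined by $h_I$, so each has rank at most $q^{\ell-1}$.
\end{proof}

\end{document}
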